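# QUASI-PERIODICITY OF NONEXPANSIVE ITERATIONS IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

Given any norm on real $n$-space and a nonexpansive mapping of a closed set into itself, we prove that every bounded sequence of iterates is asymptotic to a quasi-periodic sequence: its limit set is a finite union of bi-Lipschitz tori, on which the mapping acts as a translation. We bound the number of frequencies in terms of the block structure of the norm, thereby recovering the periodicity theorem for polyhedral norms, and show that for each norm the set of possible periods is either finite or contains all positive integers. Quasi-periodicity also holds for relatively compact orbits in the Hilbert and Thompson geometries of arbitrary finite-dimensional cones and, under a compactness condition on difference quotients, in Banach spaces. The results are applied to the block Jacobi iteration for strictly feasible, block diagonally dominant complementarity problems with strictly monotone diagonal blocks.

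## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbf R^n$, let $D$ be a closed subset of $\mathbf R^n$, and let $H:D\to D$ be nonexpansive, that is, $\|Hx-Hy\|\le\|x-y\|$ for all $x$ and $y$ in $D$. We are concerned with the bounded sequences generated by
$$x^{k+1}=Hx^k,\qquad k=0,1,\dots. \tag{1}$$

Such sequences arise in the nonlinear complementarity problem, which asks for an $x^*$ with
$$x^*\ge0,\qquad Fx^*\ge0,\qquad (x^*,Fx^*)=0. \tag{2}$$
Moré [16, Theorem 3.6] proved that a Jacobi iteration for (2) converges if $F$ is strictly diagonally dominant and has a feasible point. Feasibility keeps the iterates bounded, and strict dominance makes the iteration decrease distances in the maximum norm. His existence theorems for monotone and diagonally dominant mappings only need weak inequalities. In that case the iteration is at best nonexpansive, and if the variables are treated in blocks, the relevant norm is in general neither polyhedral nor strictly convex.

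These are the two classes of norms for which the behavior of (1) is understood. For a polyhedral norm, every bounded sequence (1) converges to a periodic orbit. This goes back to Akcoglu and Krengel [1] and Weller [20]; estimates of the period are given in [14, 15, 18, 19], and polyhedral cones are treated in [2]. For a strictly convex norm and a convex $D$, the mapping acts on the limit set as an affine isometry; see Edelstein [5], Lemmens and van Gaans [12] and, for flows, Duvall and Sontag [4]. For a general norm and domain, the only published description known to us is that the limit set is a compact commutative group [3]. This allows Cantor sets, solenoids and nonrectifiable curves. Our purpose is to show that none of them can occur.

Let $\mathbf T^m=\mathbf R^m/\mathbf Z^m$, with the metric $|t-t'|$ induced by the maximum norm, and let $\mathbf Z_p$ be the cyclic group of order $p$ with the discrete metric. We call a sequence $\{x^k\}$ in a Banach space *asymptotically quasi-periodic with $m$ frequencies* if
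$$\lim_{k\to\infty}\|x^k-\Phi(k\theta,k)\|=0 \tag{3}$$
for some $p\ge1$, some bi-Lipschitz embedding $\Phi$ of $\mathbf T^m\times\mathbf Z_p$, and some $\theta$ in $\mathbf R^m$ with $1,\theta_1,\dots,\theta_m$ rationally independent. For $m=0$ this means convergence to a periodic sequence. The main result is that (3) holds for every bounded sequence (1), whatever the norm and the closed set $D$.

In Section 2 we prove (3) for relatively compact orbits in a Banach space, under a compactness condition which is automatic in finite dimensions. Examples show that the condition cannot be dropped and that the tori need not be smooth.

In Section 3 we return to $\mathbf R^n$. If the norm is a maximum of seminorms of ranks $n_1,\dots,n_q$, then $m\le\sum(n_j-1)$; the polyhedral theorem is the case in which all $n_j=1$. We also prove that if all limit sets in a given norm are finite, then their sizes are uniformly bounded.

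Section 4 contains three applications: a nonlinear Perron–Frobenius theorem for arbitrary finite-dimensional cones, a theorem for mappings of Banach spaces whose derivatives are compact up to a strict contraction, and a theorem on the block Jacobi iteration for (2).

We do not determine the largest possible number of frequencies when $n\ge5$, and our bound on the sizes of finite limit sets is not explicit.

## 2. Homogeneous sets

Throughout this section $E$ is a real Banach space.

**Definition 2.1.** A nonempty compact set $X$ in $E$ is *homogeneous* if there are a commutative group $G$ and a bijection $\varphi:G\to X$ such that $\|\varphi(x)-\varphi(y)\|$ depends only on $x-y$. We then write
$$\|\varphi(x)-\varphi(y)\|=\rho(x-y).$$

The function $\rho$ is even and subadditive, and the metric $\rho(x-y)$ makes $G$ a compact group. These sets are connected with (1) by the following known result; compare Dafermos and Slemrod [3]. We include the short proof.

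**Theorem 2.2.** *Let $D$ be closed in $E$, let $H:D\to D$ be nonexpansive, and assume that the sequence (1) is relatively compact. Then its set $X$ of limit points is homogeneous. Moreover, $G$ and $\varphi$ can be chosen so that, for some $a$ in $G$ whose multiples are dense,*
$$H\varphi(t)=\varphi(t+a),\qquad \lim_{k\to\infty}\|x^k-\varphi(ka)\|=0.$$

**Proof.** The set $X$ is compact and $HX=X$. A nonexpansive mapping of a compact metric space onto itself is an isometry. Let $G$ be the closure of the powers of $H|_X$ in the compact group of isometries of $X$. A nonempty closed subsemigroup of a compact group is a subgroup, so $G$ is a commutative group.

Given $y,y'$ in $X$ and $\varepsilon>0$, choose $k<l$ with $\|x^k-y\|<\varepsilon$ and $\|x^l-y'\|<\varepsilon$. Then $\|H^{l-k}y-y'\|<2\varepsilon$. Hence $G$ is transitive. By commutativity, an element of $G$ which fixes one point fixes all points.

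Finally, choose $k_i\to\infty$ so that $x^{k_i}\to y$, and so that the points $z_i$ of $X$ defined by $H^{k_i}z_i=y$ converge to some $z$. Then
$$\|x^{k_i}-H^{k_i}z\|\le\|x^{k_i}-y\|+\|z_i-z\|\to0.$$
Since $\|x^k-H^kz\|$ is nonincreasing, it tends to zero. Take $\varphi(g)=gz$ and $a=H|_X$. ∎

We therefore have to determine which groups, and which functions $\rho$, can occur.

**Definition 2.3.** The set $X$ has *compact directions* at $z\in X$ if every sequence $\{y_j\}$ in $X\setminus\{z\}$ with limit $z$ has a subsequence along which $(y_j-z)/\|y_j-z\|$ converges.

**Theorem 2.4.** *Let $X$ be a homogeneous set which has compact directions at some point. Then $G$ is isomorphic, as a topological group, to $\mathbf T^m\times\Gamma$ with $m\ge0$ and $\Gamma$ finite. Moreover, there are constants $c,C>0$ such that*
$$c|t|\le\rho(t)\le C|t|\qquad\text{for all } t \text{ in }\mathbf T^m. \tag{4}$$
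*In particular, $\varphi$ is bi-Lipschitz.*

The proof rests on three lemmas. The device of producing separated directions from suitably chosen short elements is borrowed from Gromov's work on Riemannian manifolds [7, 8]. Le Donne, Rajala and Walsberg [11] used a related restriction on angles to exclude snowflake metrics from finite-dimensional normed spaces.

Composing $\varphi$ with a translation does not change $\rho$. We may thus assume in the lemmas that $X$ has compact directions at $\varphi(0)$. For $t\ne0$ let
$$u(t)=\frac{\varphi(t)-\varphi(0)}{\rho(t)}.$$
Since
$$\varphi(t)-\varphi(s)=[\rho(t)-\rho(s)]\,u(t)+\rho(s)\,[u(t)-u(s)],$$
we have
$$\rho(t-s)\le\rho(t)-\rho(s)+\rho(s)\,\|u(t)-u(s)\|\qquad\text{if }0<\rho(s)\le\rho(t). \tag{5}$$

**Lemma 2.5.** *There is no sequence of nonzero elements $t_j$ of $G$ such that $t_j\to0$ and*
$$\rho(t_i-t_j)\ge\rho(t_i)-\tfrac12\rho(t_j)\qquad\text{for all } i<j. \tag{6}$$

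**Proof.** After passing to a subsequence, $\rho(t_j)$ is decreasing. Then (5) and (6) give $\|u(t_i)-u(t_j)\|\ge\frac12$ for all $i<j$. This contradicts the compactness of directions. ∎

**Lemma 2.6.** *The group $G$ is isomorphic to $\mathbf T^m\times\Gamma$ with $\Gamma$ finite.*

**Proof.** We use two standard facts [17]. The characters of a compact metrizable commutative group form a countable set which separates points, and a closed subgroup of a finite-dimensional torus is the product of a torus and a finite group.

Enumerate the characters of $G$, and let $N_j$ be the common kernel of the first $j$ of them. These closed subgroups decrease to $\{0\}$, so by compactness their diameters tend to zero. If some $N_j$ is trivial, then $G$ embeds in $\mathbf T^j$ and we are done.

Otherwise, pass to a strictly decreasing subsequence. For each $j$ choose a coset of $N_{j+1}$ in $N_j$ different from $N_{j+1}$, and let $t_j$ minimize $\rho$ on this coset. Then $t_j\ne0$ and $t_j\to0$. If $i<j$, then $t_j\in N_{i+1}$, so $t_i-t_j$ lies in the same coset as $t_i$. Hence $\rho(t_i-t_j)\ge\rho(t_i)$, contrary to Lemma 2.5. ∎

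The next lemma shows that nearby points are joined by short chains with arbitrarily small steps. The minimization in its proof is of the type used by Ekeland [6].

**Lemma 2.7.** *There is a $\delta>0$ with the following property. If $0<\rho(t)<\delta$ and $\eta>0$, then $t$ is a finite sum $\sum s_\nu$ with $\rho(s_\nu)<\eta$ for all $\nu$ and $\sum\rho(s_\nu)\le3\rho(t)$.*

**Proof.** Call $r\ne0$ *critical* if
$$\rho(r-s)\ge\rho(r)-\tfrac12\rho(s) \tag{7}$$
for all $s$ in some neighborhood of $0$. If critical elements accumulated at $0$, we could choose critical $t_j\to0$, each lying in the neighborhoods that belong to its predecessors. This sequence would satisfy (6). Hence there is a $\delta>0$ such that no $r$ with $\rho(r)<\delta$ is critical.

Fix $\eta>0$, and let $G_\eta$ be the subgroup generated by the elements $s$ with $\rho(s)<\eta$. It is open, and therefore closed. For $g$ in $G_\eta$, let $\lambda(g)$ be the infimum of $\sum\rho(s_\nu)$ over all representations of $g$ as a finite sum of such elements. Then
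$$|\lambda(g+s)-\lambda(g)|\le\rho(s)\qquad\text{if }\rho(s)<\eta, \tag{8}$$
so $\lambda$ is continuous.

Let $0<\rho(t)<\delta$, and let $r$ minimize $\rho(r)+\frac12\lambda(t-r)$ on the compact coset $t+G_\eta$. Comparison with $t$ gives
$$\rho(r)+\tfrac12\lambda(t-r)\le\rho(t)<\delta.$$
Comparison with $r-s$, together with (8), shows that (7) holds whenever $\rho(s)<\eta$. Since $r$ cannot be critical, $r=0$. Thus $t\in G_\eta$ and $\lambda(t)\le2\rho(t)$, which implies the assertion. ∎

**Proof of Theorem 2.4.** By Lemma 2.6, it only remains to prove (4) for $m\ge1$.

Let $c_0>0$ be the minimum of $\rho(t)$ over all $t$ in $\mathbf T^m$ with $|t|\ge\frac14$. If $0<|t|\le\frac14$, there is a positive integer $N$ with $\frac14\le N|t|\le\frac12$. Then $|Nt|=N|t|$, and so
$$\rho(t)\ge\rho(Nt)/N\ge 2c_0|t|.$$
The inequality $\rho(t)\ge2c_0|t|$ is immediate if $|t|\ge\frac14$. This proves the lower bound with $c=2c_0$.

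For the upper bound, regard $\rho$ as a periodic function on $\mathbf R^m$. Let $w$ be a positive multiple of a coordinate vector, so small that $\|w\|_\infty<\frac12$ and $\rho(w)<\min\{\delta,c/6\}$. Apply Lemma 2.7 to $w$, with $\eta$ so small that all the $s_\nu$ lie in the open subgroup $\mathbf T^m$. Represent $s_\nu$ by a vector with $\|s_\nu\|_\infty=|s_\nu|$. The lower bound gives
$$\|s_\nu\|_\infty\le\eta/c,\qquad \sum\|s_\nu\|_\infty\le3\rho(w)/c<\tfrac12.$$
The congruence $w\equiv\sum s_\nu$ modulo $\mathbf Z^m$ is therefore an equality in $\mathbf R^m$.

Apply Carathéodory's theorem for cones to the vectors $(s_\nu,\rho(s_\nu))$ in $\mathbf R^{m+1}$. It yields numbers $\alpha_\nu\ge0$, at most $m+1$ of them nonzero, such that
$$w=\sum\alpha_\nu s_\nu,\qquad \sum\alpha_\nu\rho(s_\nu)\le3\rho(w).$$
For any $\varepsilon>0$ we can thus write
$$\varepsilon w=\sum\lfloor\varepsilon\alpha_\nu\rfloor s_\nu+v,\qquad \|v\|_\infty\le(m+1)\eta/c.$$
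By subadditivity, $\rho(\varepsilon w)\le3\varepsilon\rho(w)+\rho(v)$. Letting $\eta\to0$ and using the continuity of $\rho$, we obtain $\rho(\varepsilon w)\le3\varepsilon\rho(w)$. So $\rho$ has a linear bound on each coordinate axis, and subadditivity gives the upper bound in (4). ∎

We can now describe the iterates.

**Theorem 2.8.** *Under the assumptions of Theorem 2.2, suppose that the limit set $X$ has compact directions at some point. Then $\{x^k\}$ is asymptotically quasi-periodic. In (3), $\Phi$ can be chosen so that its range is $X$ and*
$$H\Phi(t,j)=\Phi(t+\theta,j+1).$$

**Proof.** Take $G$, $\varphi$ and $a$ from Theorem 2.2. By Theorem 2.4 we may identify $G$ with $\mathbf T^m\times\Gamma$, and $\Phi=\varphi$ is bi-Lipschitz. Write $a=(\theta,\gamma)$. Since the multiples of $a$ are dense, $\gamma$ generates $\Gamma$, and $1,\theta_1,\dots,\theta_m$ are rationally independent. ∎

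The compactness of directions cannot be omitted, and $\Phi$ need not be differentiable.

**Example 2.9.** (a) In complex $l_2$, let $H$ multiply the $j$th coordinate by $\exp(2\pi i/2^j)$, and let $x^0=(2^{-j})_{j\ge1}$. The orbit is relatively compact, but its limit set is the group of dyadic integers, which is a Cantor set.

(b) Give $\mathbf R^2\times\mathbf R$ the norm $\max\{\|z\|_2,|\xi|\}$. Let $Q$ be a rotation of infinite order, and let $g:\mathbf R^2\to\mathbf R$ have Lipschitz constant one. Then $H(z,\xi)=(Qz,g(Qz))$ is nonexpansive on the whole space. For $z\ne0$, the limit set is the graph of $g$ over a circle, and for $g(z)=|z_1|$ it has corners.

## 3. Classes of norms

Every subset of a finite-dimensional space has compact directions at each of its points. This gives the first assertion of our main result.

**Theorem 3.1.** *Let $D$ be closed in $\mathbf R^n$, and let $H:D\to D$ be nonexpansive in some norm. Then every bounded sequence (1) is asymptotically quasi-periodic. The number $m$ of frequencies satisfies $m\le n-1$, and $m\le n-2$ if $n\ge3$. If the norm has the form*
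$$\|x\|=\max_{1\le j\le q}\|P_jx\|_{(j)}, \tag{9}$$
*where $P_j:\mathbf R^n\to\mathbf R^{n_j}$ is linear, $n_j\ge1$, and $\|\cdot\|_{(j)}$ is any norm on $\mathbf R^{n_j}$, then*
$$m\le\sum_{j=1}^q(n_j-1). \tag{10}$$

For (10) we need three facts about the topological dimension of compact metric spaces [10].

- (a) The dimension of a finite union of compact sets is the largest of their dimensions.
- (b) A subset of $\mathbf R^l$ with empty interior has dimension at most $l-1$.
- (c) If $f:Y\to Z$ is continuous and all its fibers have dimension at most $r$, then $\dim Y\le\dim Z+r$.

The use of pairs of points at an extreme distance in the next proof has a precedent in the polyhedral theory [14].

**Lemma 3.2.** *Let $X$ be homogeneous in the norm (9), and put $\varphi_j=P_j\varphi$. Let $Y$ be a nonempty compact subset of $G$, and let $J\subset\{1,\dots,q\}$. If $\varphi_j$ is constant on $Y$ for each $j\notin J$, then*
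$$\dim Y\le\sum_{j\in J}(n_j-1).$$

**Proof.** We use induction on the size of $J$. There is nothing to prove if $Y$ is a single point, and this is necessarily so if $J$ is empty.

Otherwise, let $A$ be the smallest closed subgroup containing $Y-Y$. Let $d>0$ be the maximum of $\rho$ on $A$, and put
$$S=\{e\in A:\rho(e)=d\},\qquad B=\{t\in A:S-t\subset S\}.$$
The set $B$ is a closed subsemigroup containing $0$, and hence a subgroup. It contains no element of $S$, because $0\notin S$. Thus $B\ne A$.

Let $y\in Y$. By the minimality of $A$, the set $Y-y$ is not contained in $B$. Hence there are a point $y+t$ in $Y$ and an $e$ in $S$ with $e-t\notin S$. Since $e-t\in A$, this means that $\rho(e-t)<d$. Choose $j$ with
$$\|\varphi_j(y+e)-\varphi_j(y)\|_{(j)}=d. \tag{11}$$
We have
$$\|\varphi_j(y+e)-\varphi_j(y+t)\|_{(j)}\le\rho(e-t)<d,$$
so $\varphi_j(y)\ne\varphi_j(y+t)$, and therefore $j\in J$. It follows that $Y$ is the union of the compact sets
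$$Y_j=\{y\in Y:\text{(11) holds for some }e\in S\},\qquad j\in J.$$

The set $Y+A$ is a single coset of $A$, so $\varphi_j(Y+A)$ has diameter at most $d$. By (11), each point of $\varphi_j(Y_j)$ is at distance $d$ from another point of this set, and thus cannot be an interior point of it. In particular, $\varphi_j(Y_j)$ has empty interior, and by (b) its dimension is at most $n_j-1$. The induction hypothesis, with $J\setminus\{j\}$ in place of $J$, applies to the fibers of $\varphi_j$ on $Y_j$. The assertion now follows from (c) and (a). ∎

**Proof of Theorem 3.1.** Theorem 2.8 gives (3). Lemma 3.2 with $Y=G$ gives (10), and the case $q=1$ gives $m\le n-1$.

Now suppose that $m\ge2$. By homogeneity, each point of the limit set $X$ is at distance $\operatorname{diam}X$ from another point of $X$. The convex hull of $X$ has the same diameter, so $X$ lies in the relative boundary of its convex hull. This boundary is a topological sphere of dimension at most $n-1$. If $m=n-1$, invariance of domain would make $\mathbf T^m$ homeomorphic to a sphere, which is false. Hence $m\le n-2$. If $m\le1$ and $n\ge3$, the same inequality is trivial. ∎

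A polyhedral norm has the form (9) with all $n_j=1$. Then $m=0$, and we recover the convergence to periodic orbits. More generally, (10) is attained by independent rotations when $\mathbf R^n$ is a direct sum of Euclidean blocks of sizes one and two. Rotations also give $m=\lfloor n/2\rfloor$ in the Euclidean norm, so the bounds in terms of $n$ are best possible for $n\le4$. We do not know whether $m\le n/2$ always holds.

There is a version of Theorem 3.1 in continuous time.

**Theorem 3.3.** *Let $H(\tau)$, $\tau\ge0$, be a semigroup of mappings of a closed set $D\subset\mathbf R^n$ into itself, all nonexpansive in the same norm. Assume that $H(0)=I$ and that $H(\tau)x$ is continuous in $\tau$ for each $x$. If the trajectory of $x$ is bounded, then there are a $\theta$ in $\mathbf R^m$ and a bi-Lipschitz embedding $\Phi$ of $\mathbf T^m$ such that*
$$\lim_{\tau\to\infty}\|H(\tau)x-\Phi(\tau\theta)\|=0.$$
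*The number $m$ obeys the bounds of Theorem 3.1.*

**Proof.** The proof of Theorem 2.2 applies with real $\tau$ in place of $k$. The mapping $\tau\mapsto H(\tau)|_X$ extends to a continuous homomorphism of $\mathbf R$ onto a dense subgroup of $G$. Hence $G$ is connected, and by Theorem 2.4 it is $\mathbf T^m$. Every continuous homomorphism of $\mathbf R$ into $\mathbf T^m$ has the form $\tau\mapsto\tau\theta$. The proof of the bounds on $m$ used only the homogeneity of $X$. ∎

We turn to the finite limit sets. Call $p$ a *period of the norm* if some nonexpansive mapping of a subset of $\mathbf R^n$ into itself has a periodic point of least period $p$. A polyhedral norm has only finitely many periods [19]. The next result identifies the only obstruction to this property.

**Theorem 3.4.** *For each norm on $\mathbf R^n$, exactly one of the following holds.*

- (a) *The norm has finitely many periods, and every bounded sequence (1) converges to a periodic orbit.*
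- (b) *There is a homogeneous set with $G=\mathbf T^1$, every positive integer is a period, and some bounded sequence (1) has an infinite limit set.*

**Proof.** If there is a homogeneous set with $G=\mathbf T^1$, its rational and irrational translations give (b). Suppose that there is none. Every torus of positive dimension contains a circle subgroup, so $m=0$ in Theorem 3.1. It remains to bound the periods.

By Theorem 2.2, a periodic orbit of least period $p>1$ is a homogeneous set whose group $G$ has order $p$. Put $G_0=\{0\}$. As long as $G_{i-1}\ne G$, let $t_i$ minimize $\rho$ outside $G_{i-1}$, and let $G_i$ be generated by $G_{i-1}$ and $t_i$. For $i<j$ we have
$$\rho(t_i)\le\rho(t_j)\le\rho(t_j-t_i),$$
and (5) gives $\|u(t_i)-u(t_j)\|\ge1$. The open balls of radius $\frac12$ about the unit vectors $u(t_i)$ are therefore disjoint, and a comparison of volumes shows that the process stops after at most $3^n$ steps. Hence, for some $i$, the index of $G_{i-1}$ in $G_i$ is at least $p^{1/3^n}$.

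Translate and scale $\varphi(G_i)$ so that it contains the origin and has diameter one, and let $\varepsilon$ be the scaled value of $\rho(t_i)$. Distinct cosets of $G_{i-1}$ are at least $\varepsilon$ apart, so a second comparison of volumes gives
$$p^{1/3^n}\le(1+2/\varepsilon)^n. \tag{12}$$
On the other hand, $G_i$ is generated by $t_1,\dots,t_i$. Any two points of the scaled set are thus joined, within that set, by a chain with steps of length at most $\varepsilon$.

Suppose that the periods are unbounded. We obtain homogeneous sets $X_\nu$ of diameter one, containing the origin and connected by steps of length $\varepsilon_\nu$, where $\varepsilon_\nu\to0$ by (12). After passing to a subsequence, they converge in the Hausdorff metric to a compact connected set $X$ of diameter one.

The set $X$ is homogeneous. To see this, let $A_\nu$, $\varphi_\nu$ and $\rho_\nu$ be the group, the bijection and the distance function of $X_\nu$, and take limits along a fixed free ultrafilter. Divide the product of the $A_\nu$ by the subgroup of sequences $(t_\nu)$ with $\lim\rho_\nu(t_\nu)=0$. Then $(t_\nu)\mapsto\lim\varphi_\nu(t_\nu)$ is a bijection of the quotient onto $X$, and the distance between the images of $(t_\nu)$ and $(t'_\nu)$ is $\lim\rho_\nu(t_\nu-t'_\nu)$.

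By Theorem 2.4, the group of $X$ is a torus of positive dimension. It contains a circle subgroup, contrary to our assumption. ∎

The first alternative is not confined to polyhedral norms.

**Corollary 3.5.** *If the unit ball of the dual norm has only countably many extreme points, then alternative* (a) *of Theorem 3.4 holds.*

**Proof.** Suppose that $\varphi(\mathbf T^1)$ is homogeneous, with diameter $d$. The set $S=\{e:\rho(e)=d\}$ is nonempty and closed, and $0\notin S$. Fix $e$ in $S$. For each $x$ there is an extreme point $\ell$ of the dual ball with $\ell(\varphi(x+e)-\varphi(x))=d$. By Baire's theorem, the same $\ell$ serves for all $x$ in an open arc $I$.

The oscillation of $\ell\varphi$ is at most $d$, so $\ell\varphi$ is minimal on $I$ and maximal on $I+e$. Hence $e+I-I\subset S$. Thus $S$ is open, which contradicts the connectedness of the circle. ∎

## 4. Classes of mappings

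We first consider cones. Let $K$ be a closed convex cone in $\mathbf R^n$ with $K\cap(-K)=\{0\}$ and nonempty interior $K^\circ$. Fix $e$ in $K^\circ$, and let $\Sigma$ be the compact set of linear functionals $\ell$ which are nonnegative on $K$ and satisfy $\ell(e)=1$. Thompson's metric on $K^\circ$ is
$$d_T(x,y)=\max_{\ell\in\Sigma}|\log\ell(x)-\log\ell(y)|.$$
Let $\Omega=\{x\in K^\circ:\ell_0(x)=1\}$, where the linear functional $\ell_0$ is positive on $K\setminus\{0\}$. Hilbert's metric on $\Omega$ is
$$d_H(x,y)=\max_{\ell,\ell'\in\Sigma}\log\frac{\ell(x)\ell'(y)}{\ell(y)\ell'(x)}.$$
These formulas can be found in [13].

A mapping $H$ is *subhomogeneous* if $\lambda Hx\le H(\lambda x)$ for $0<\lambda<1$, in the ordering induced by $K$. Order-preserving subhomogeneous mappings are nonexpansive in $d_T$ [2, Lemma 3.3]. For polyhedral $K$ their asymptotic behavior is determined in [2]. The following result covers, for instance, the cone of positive semidefinite matrices.

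**Theorem 4.1.** *Assume that $H:K^\circ\to K^\circ$ is nonexpansive in $d_T$, or that $H:\Omega\to\Omega$ is nonexpansive in $d_H$. Then each sequence (1) which stays in a compact subset of $K^\circ$ is asymptotically quasi-periodic in $\mathbf R^n$, with at most $n-1$ frequencies. In particular, this holds for every $x^0$ in $K^\circ$ if $H:K^\circ\to K^\circ$ is order-preserving, subhomogeneous and has a fixed point.*

**Proof.** In the first case, define $\Lambda:K^\circ\to C(\Sigma)$ by $(\Lambda x)(\ell)=\log\ell(x)$. In the second, define $\Lambda:\Omega\to C(\Sigma\times\Sigma)$ by
$$(\Lambda x)(\ell,\ell')=\log\ell(x)-\log\ell'(x).$$
In both cases $\Lambda$ is continuously differentiable, and it is an isometry from the given metric to the supremum norm.

Its derivative is injective because $\Sigma$ spans the dual space. Indeed, $\Lambda'(x)v=0$ implies $v=0$ in the first case. In the second it implies that $v$ is a multiple of $x$, and then $v=0$ because $\ell_0(v)=0$. Hence, on compact sets, $\Lambda$ is bi-Lipschitz with respect to the Euclidean norm.

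If $y_j\to z$ and $y_j\ne z$, pass to a subsequence along which $(y_j-z)/\|y_j-z\|_2$ converges to some $v$. The directions from $\Lambda z$ to $\Lambda y_j$ then converge to $\Lambda'(z)v/\|\Lambda'(z)v\|$. Thus Theorem 2.8 applies to $\Lambda H\Lambda^{-1}$ on the image of the closure of the orbit, and composition with $\Lambda^{-1}$ gives (3). Since $\mathbf T^m$ embeds in $\mathbf R^n$, we have $m\le n-1$.

Finally, if $H$ has a fixed point, every orbit stays in a closed $d_T$-ball about it, and such a ball is a compact subset of $K^\circ$. ∎

We next consider Banach spaces. A linear operator of norm at most one, which differs from a compact operator by an operator of norm less than one, has only finitely many eigenvalues of modulus one; compare Yosida and Kakutani [21]. The following is a nonlinear counterpart.

**Theorem 4.2.** *Let $D$ be closed in a Banach space $E$, let $H:D\to D$ be nonexpansive, and let the sequence (1) be relatively compact with limit set $X$. Assume that there is a $\kappa<1$ with the following property. For each $y$ in $X$ there are a linear operator $B_y$ with $\|B_y\|\le\kappa$ and a nonempty compact set $C_y$ such that*
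$$\operatorname{dist}\left(\frac{Hw-Hy-B_y(w-y)}{\|w-y\|},\,C_y\right)\to0\qquad\text{as } w\to y \text{ in } X\setminus\{y\}. \tag{13}$$
*Then $\{x^k\}$ is asymptotically quasi-periodic.*

**Proof.** For $y$ in $X$, consider the directions $(w-y)/\|w-y\|$ with $w\ne y$ in $X$. Let $\alpha(y)$ be the infimum of those $\varepsilon>0$ for which the directions with $w$ in some neighborhood of $y$ can be covered by finitely many balls of radius $\varepsilon$. Clearly $\alpha(y)\le1$.

Since $H$ is an isometry of $X$ onto itself, the directions from $Hy$ to nearby points of $X$ are the vectors $(Hw-Hy)/\|w-y\|$ with $w$ near $y$. The operator $B_y$ maps a ball of radius $\varepsilon$ into one of radius $\kappa\varepsilon$, and $C_y$ is covered by finitely many arbitrarily small balls. Hence (13) gives $\alpha(Hy)\le\kappa\alpha(y)$.

As $HX=X$, it follows that $\sup\alpha\le\kappa\sup\alpha$, so that $\alpha=0$. The directions along any sequence $w_j\to y$ are therefore totally bounded, and Theorem 2.8 applies. ∎

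Condition (13) holds if $H$ is Fréchet differentiable at the points of $X$ and each derivative is the sum of a compact operator and an operator of norm at most $\kappa$. It also holds, with $B_y=0$, if $H$ is Lipschitz from $X$ into a Banach space compactly embedded in $E$.

Finally, we return to problem (2). Partition $x$ into blocks $x_j\in\mathbf R^{n_j}$, $1\le j\le q$, let $f_j(x)$ be the corresponding blocks of $Fx$, and put $\|x\|=\max_j\|x_j\|_2$. Call $F$ *block diagonally dominant* on $\mathbf R^n_+$ if, for all $x\ne y$ in $\mathbf R^n_+$,
$$\|x_j-y_j\|_2=\|x-y\|\quad\text{implies}\quad (x_j-y_j,\,f_j(x)-f_j(y))\ge0. \tag{14}$$
For $q=1$ this is monotonicity, and for $q=n$ it is the hypothesis of [16, Theorem 3.4].

Write $x[y]_j$ for the vector obtained from $x$ by replacing its $j$th block by $y$. The *block Jacobi mapping* $H$ is defined by taking the $j$th block of $Hx$ to be the solution $y$ of
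$$y\ge0,\qquad f_j(x[y]_j)\ge0,\qquad (y,f_j(x[y]_j))=0. \tag{15}$$

**Theorem 4.3.** *Let $F$ be continuous and block diagonally dominant on $\mathbf R^n_+$, and assume that the inequality in (14) is strict when $x$ and $y$ differ only in the $j$th block. If $Fu>0$ for some $u\ge0$, then the block Jacobi mapping is well defined and (2) has a solution. Moreover, for every $x^0\ge0$ the block Jacobi iterates are asymptotically quasi-periodic with at most $n-q$ frequencies.*

**Proof.** Since $Fu>0$, there is an $R_0>0$ such that, for every $j$,
$$(y-u_j,f_j(u))>0\qquad\text{whenever } y\ge0 \text{ and } \|y-u_j\|_2\ge R_0.$$
Let $R\ge R_0$, and let $x$ belong to $D_R=\{x\ge0:\|x-u\|\le R\}$. If $y\ge0$ and $\|y-u_j\|_2=R$, then (14) gives
$$(y-u_j,f_j(x[y]_j))\ge(y-u_j,f_j(u))>0. \tag{16}$$

A variational inequality for a continuous mapping on a nonempty compact convex subset of Euclidean space has a solution [9]. Hence the set $W=\{w\ge0:\|w-u_j\|_2\le R\}$ contains a $y$ with
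$$(w-y,f_j(x[y]_j))\ge0\qquad\text{for all } w \text{ in } W.$$
Taking $w=u_j$ and using (16), we find that $\|y-u_j\|_2<R$. The inequality therefore holds for all $w\ge0$, and so $y$ solves (15). The solution is unique because $f_j$ is strictly monotone in the $j$th block. Thus $H$ is well defined and maps each $D_R$ with $R\ge R_0$ into itself.

To show that $H$ is nonexpansive, let $y$ and $y'$ be the $j$th blocks of $Hx$ and $Hx'$. By (15),
$$(y-y',\,f_j(x[y]_j)-f_j(x'[y']_j))\le0. \tag{17}$$
Suppose that $\|y-y'\|_2>\|x-x'\|$. Choose $w$ strictly between $y$ and $y'$ on the segment joining them, with $\|w-y'\|_2\ge\|x-x'\|$. Both $w-y'$ and $y-w$ are positive multiples of $y-y'$. Hence (14) and the strictness assumption give, respectively,
$$(y-y',\,f_j(x[w]_j)-f_j(x'[y']_j))\ge0,\qquad (y-y',\,f_j(x[y]_j)-f_j(x[w]_j))>0.$$
Their sum contradicts (17). Therefore $\|Hx-Hx'\|\le\|x-x'\|$.

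By Brouwer's theorem, $H$ has a fixed point in $D_{R_0}$, and this point solves (2). Every sequence of iterates stays in some $D_R$, so Theorem 3.1 applies, and (10) gives $m\le n-q$. ∎

Irrational frequencies do occur under these hypotheses, even for affine $F$.

**Example 4.4.** Let $q=2$ and $n_1=n_2=2$. Let $b=(1,1)$, let $Q$ be a plane rotation of infinite order, and define
$$f_1(x)=x_1-b-Q(x_2-b),\qquad f_2(x)=x_2-b-Q(x_1-b).$$
The Cauchy–Schwarz inequality gives (14), and the strictness assumption is clear. The mapping $F$ vanishes at $(b,b)$, and its linear part is invertible because $I-Q^2$ is. Hence $Fu>0$ for some $u>0$ near $(b,b)$.

Start at $x^0=(b+w,b)$ with $0<\|w\|_2\le1$. Then $x^k=(b+Q^kw,b)$ for even $k$, and $x^k=(b,b+Q^kw)$ for odd $k$. The limit set consists of two circles, and (3) holds with $m=1$ and $p=2$.
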